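\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\spotg}{SPOTgreedy}

\begin{document}

\title{Plan switching: A short proof of the guarantee\\ for greedy prototype selection with optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the approximation guarantee for {\spotg}, the prototype selection algorithm of Gurumoorthy, Jawanpuria, and Mishra. The algorithm picks $s$ prototypes at a time and attains a fraction $1-e^{-1/\alpha}\geq 1-e^{-1/s}$ of the optimum, where $\alpha$ measures the redundancy within a batch. The original proof solves the underlying transport problem in closed form, shows that its value is submodular, and appeals to a characterization of submodular functions. We replace all three steps with one observation: $k$ partial switches from the current transport plan to the optimal one add up to a complete switch. The classical averaging argument for greedy methods then finishes the proof, which relies on no outside result.
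\end{abstract}

\section{Introduction}
A few well-chosen examples, or \emph{prototypes}, can serve as a readable summary of a large dataset. The SPOT framework of Gurumoorthy, Jawanpuria, and Mishra \cite{GJM21} scores a set of prototypes by how well a distribution supported on it can be transported to the target data. Their algorithm {\spotg} selects $k$ prototypes in batches of size $s$, and their main theorem \cite[Theorem~3.4]{GJM21} compares its score with the best possible one.

For $s=1$, guarantees of this kind go back to \cite{CFN77,NWF78}. Works such as \cite{Sak20,JM21,NPA26} treat batches for general set functions, under a hypothesis of (weak) submodularity. To apply them to SPOT, one must first verify that hypothesis for a function defined by a linear program. The proof in \cite{GJM21} passes through the same verification.

In this paper, we argue directly with transport plans. Our contributions are the following.
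\begin{itemize}
\item We obtain the one inequality that the greedy analysis needs from the definition of the objective. The transport problem is never solved, and submodularity is neither proved nor used.
\item We deduce the full theorem of \cite{GJM21}, with the same constants, for every $k$ and $s$. The case where $s$ does not divide $k$, which their proof sets aside, needs no extra work.
\end{itemize}

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:related} explains what is simplified and what is inherited from earlier works, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Optimal transport}
Index the source points by $[m]=\{1,\ldots,m\}$ and the target points by $[n]$. We are given a similarity matrix $\bS\in\R_+^{m\times n}$ and a probability vector $\bq$ on the targets. For a probability vector $\bw$ on the sources, the set of transport plans is
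$\Gamma(\bw,\bq)\coloneqq\{\gamma\in\R_+^{m\times n}:\gamma\bone=\bw,\ \gamma^\top\bone=\bq\}$.

\subsection{Prototype selection}
The SPOT objective is given by $f(\emptyset)\coloneqq 0$ and, for nonempty $A\subseteq[m]$,
\begin{equation}\label{eqn:f}
f(A)\coloneqq\max_{\bw:\,\mathrm{supp}(\bw)\subseteq A}\ \max_{\gamma\in\Gamma(\bw,\bq)}\langle\bS,\gamma\rangle .
\end{equation}
It is monotone, since it is nonnegative and enlarging $A$ enlarges the feasible region. Fix a budget $1\leq k\leq m$ and let $P^*$ maximize $f$ over the sets of size at most $k$. By monotonicity, we may take $|P^*|=k$.

\subsection{Submodularity ratio}
The \emph{gain} of $i\in[m]$ at a set $L$ is $g_i(L)\coloneqq f(L\cup\{i\})-f(L)$. It is nonnegative, and it vanishes when $i\in L$. The guarantee is stated in terms of the following quantity.

\begin{definition}[Submodularity ratio, in the form of \cite{GJM21}]
For $P\subseteq[m]$ and an integer $s\geq1$,
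\begin{equation}\label{eqn:alpha}
\alpha_{P,s}\coloneqq\max_{L\subseteq P,\ B\subseteq[m]\setminus L,\ |B|\leq s}\ \frac{\sum_{i\in B}g_i(L)}{f(L\cup B)-f(L)} .
\end{equation}
\end{definition}

By monotonicity, each term of the numerator lies between $0$ and the denominator. Reading $0/0$ as $1$,\footnote{Omitting such pairs gives the same value unless $f(P^*)=0$, when there is nothing to prove. Indeed, if $f(P^*)>0$, then $\bq_j\bS_{ij}>0$ for some $i,j$, and the pair $L=\emptyset$, $B=\{i\}$ has a positive denominator and ratio $1$.} we therefore have
\begin{equation}\label{eqn:range}
1\leq\alpha_{P,s}\leq s .
\end{equation}

\section{Plan switching framework}\label{sec:main}

\subsection{Transport plans as random pairs}
A plan $\gamma$ is the joint law of a random source $I$ and a random target $J$, and its value $\langle\bS,\gamma\rangle$ is $\E\,\bS_{IJ}$. The constraints in (\ref{eqn:f}) say exactly that $I\in A$ and that $J$ has law $\bq$. To include $A=\emptyset$, we add a dummy source $0$ with $\bS_{0j}=0$ and always allow $I=0$. Then
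\begin{equation}\label{eqn:pairs}
f(A)=\max\big\{\E\,\bS_{IJ}\ :\ I\in A\cup\{0\},\ J\sim\bq\big\}\qquad\text{for all }A\subseteq[m].
\end{equation}
The dummy does not help a nonempty $A$: as $\bS\geq0$, any element of $A$ can take its place without loss.

Now take optimal plans for two sets $L$ and $Q$. A prototype $i\in Q$ can be added to the first plan by handing it just the mass that it serves in the second. These $|Q|$ switches together move each unit of mass exactly once, which gives our key inequality.

\begin{lemma}[Plan switching]\label{lemma:switch}
For every $L\subseteq[m]$ and every nonempty $Q\subseteq[m]$,
\[
f(Q)-f(L)\leq\sum_{i\in Q}g_i(L).
\]
\end{lemma}

\subsection{{\spotg} and its approximation guarantee}
{\spotg} starts from $L=\emptyset$. While $|L|<k$, it adds to $L$ a batch $B$ made of the $\min\{s,k-|L|\}$ elements outside $L$ with the largest gains $g_i(L)$. Ties are broken arbitrarily.

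\begin{theorem}[{\cite[Theorem~3.4]{GJM21}}]\label{thm:main}
Let $P$ be the output of {\spotg} and let $\alpha=\alpha_{P,s}$. Then
\[
f(P)\ \geq\ \big(1-e^{-1/\alpha}\big)f(P^*)\ \geq\ \big(1-e^{-1/s}\big)f(P^*).
\]
In particular, $s=1$ gives the factor $1-e^{-1}$.
\end{theorem}

\begin{remark}[Other stopping rules]
We shorten the last batch so that $|P|=k$. A run that uses only full batches and ends with at least $k$ elements returns a set $P'\supseteq P$, if ties are broken in the same way. The theorem holds for $P'$ too, by (\ref{eqn:range}) and because $f(P')\geq f(P)$ and $\alpha_{P',s}\geq\alpha_{P,s}$. If a tolerance stops the run at $\ell<k$ elements, the same proof gives the factor $1-e^{-\ell/(\alpha k)}$.
\end{remark}

\section{Related works and discussion}\label{sec:related}
The proof in \cite{GJM21} reaches the inequality of Lemma~\ref{lemma:switch} in four stages.
\begin{enumerate}
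\item The weights $\bw$ are eliminated and the remaining linear program is solved, which gives the formula $f(A)=\sum_j\bq_j\max_{i\in A}\bS_{ij}$ (their Lemma~3.1 and Equation~(10)).
\item Diminishing returns are verified for this formula (their Lemma~3.3).
\item A known characterization of submodularity turns diminishing returns into a bound on the joint gain of a set by the sum of its individual gains.
\item This bound is applied to $P^*\setminus L$, and $f(L\cup P^*)$ is compared with $f(P^*)$.
\end{enumerate}
All four are replaced here by summing the single inequality (\ref{eqn:switch}) over a partition of a probability space.

Once $f$ is known to be submodular, Theorem~\ref{thm:main} also follows from the earlier batch greedy bounds of Sakaue \cite[Theorem~1]{Sak20}, who allows unequal batches; see also Jagalur-Mohan and Marzouk \cite[Theorem~3.1]{JM21}. In \cite{Sak20}, $1/\alpha$ is called the supermodularity ratio, and the range (\ref{eqn:range}) is noted. The most compact account of this route that we know is by Neagu, Pemmaraju, and Adhikari \cite[Section~3]{NPA26}. These results cover many more objectives than ours. However, they take the bound of stage~3, up to a constant, as a hypothesis, so they do not remove the four stages for SPOT.

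The idea behind Lemma~\ref{lemma:switch} has precedents for algorithms that add one element at a time. The closest is due to Hsu and Telgarsky \cite[Lemma~2.1]{HT16}, who analyze greedy $k$-medians without submodularity by splitting the cost over the clusters of a reference solution. The usual analysis of maximum coverage \cite{HP98} is similar, and Cornu\'ejols, Fisher, and Nemhauser \cite{CFN77} obtained $1-e^{-1}$ for the formula of stage~1 through a dual bound. Those arguments start from an explicit formula for the objective. Lemma~\ref{lemma:switch} carries the cluster splitting over to transport plans, by the standard device of gluing two plans along a common marginal \cite[Chapter~1]{Vil09}, so that no formula is needed.

We claim no novelty for the deduction of the theorem from the lemma. Comparing the average gain in a batch with the average gain in the optimum is the step used in \cite{Sak20,GJM21,NPA26}, and the geometric decay of the gap is classical \cite{CFN77,NWF78}. The simplification lies in everything that precedes these two steps. In particular, we do not claim to shorten the textbook proof for maximum coverage with $s=1$.

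\section{Conclusion}\label{sec:conclusion}
We have proved the guarantee for {\spotg} from the transport definition of its objective. Besides monotonicity, the only property used is that switching between two plans on an event gives another plan. This holds because SPOT leaves the prototype weights free.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma:switch}}
Draw a target $J\sim\bq$. Given $J$, independently draw $I\in L\cup\{0\}$ from an optimal plan for $L$ and $I'\in Q$ from an optimal plan for $Q$. Thus $\E\,\bS_{IJ}=f(L)$ and $\E\,\bS_{I'J}=f(Q)$. For $i\in Q$, replacing $I$ by $I'$ on the event $\{I'=i\}$ gives a pair that is feasible in (\ref{eqn:pairs}) for $L\cup\{i\}$. Hence
\begin{equation}\label{eqn:switch}
g_i(L)\ \geq\ \E\big[(\bS_{I'J}-\bS_{IJ})\,\bone_{\{I'=i\}}\big].
\end{equation}
Sum over $i\in Q$. The indicators add up to $1$, so the right sides add up to $f(Q)-f(L)$. \qed

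\subsection{Proof of Theorem~\ref{thm:main}}
Write $D(L)\coloneqq f(P^*)-f(L)$, which is nonnegative for $|L|\leq k$. In an iteration that adds $B$ to $L$,
\[
\frac{D(L)}{k}\ \leq\ \frac1k\sum_{i\in P^*}g_i(L)\ \leq\ \frac1{|B|}\sum_{i\in B}g_i(L)\ \leq\ \frac{\alpha}{|B|}\big(D(L)-D(L\cup B)\big).
\]
The first inequality is Lemma~\ref{lemma:switch} and the third is the definition (\ref{eqn:alpha}). For the second, gains are nonnegative and vanish on $L$, so $B$ carries the $|B|$ largest of all $m$ gains. As $|B|\leq k$, their mean is at least the mean of any $k$ gains. Rearranging and using $1-x\leq e^{-x}$,
\[
D(L\cup B)\ \leq\ \Big(1-\frac{|B|}{\alpha k}\Big)D(L)\ \leq\ e^{-|B|/(\alpha k)}D(L).
\]
The batch sizes add up to $k$, so $D(P)\leq e^{-1/\alpha}D(\emptyset)=e^{-1/\alpha}f(P^*)$. This is the first bound, and the second follows from (\ref{eqn:range}). \qed

\end{document}
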